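# Learning Minimal Dependences of Any Size: A Complete Algorithm with Polynomially Many Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

A variable can depend on a set of variables jointly while being independent of each one. The MD-PC algorithm of Ramazi and Kalantari finds such minimal dependences by listing subsets, which takes exponential time even for a single large XOR. We show that its output is also incomplete, contrary to its correctness theorem. We then introduce family faithfulness and an orientation condition with a depth parameter $s$. Under these conditions, we compute the exact class dashed PDAG of the candidate DAGs, and every candidate parent set, with $n^{O(s)}$ independence queries and time on $n$ variables. The exponent depends on neither the degrees nor the sizes of the minimal dependences. Dense layered parity networks have $s=1$. For in-degree $p$, the number of queries is at most $\binom n2+O(np^22^p)$, whatever $s$ is. For bounded in-degree and suitable margins, $O(\log n)$ samples suffice.

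## 1 INTRODUCTION

A structural causal model (SCM) generates each variable from its direct causes and independent noise. The causes form a directed acyclic graph (DAG), which constraint-based methods estimate from conditional independences. The PC algorithm does so under faithfulness, the assumption that every independence is implied by the DAG [Spirtes et al., 2000]. Faster methods under that assumption include MARVEL, which needs $O(n^2+np^22^p)$ tests for in-degree $p$ [Mokhtarian et al., 2021], and the algorithm of Franquesa Monés et al. [2026], whose exponent depends on the largest undirected clique of the essential graph.

An XOR of fair bits violates faithfulness, and also the weaker adjacency faithfulness of Ramsey et al. [2006]. Marx et al. [2021] accommodated XOR triples, and Lee et al. [2026] recovered Markov blankets under higher-order interactions by searching over sets up to the interaction order. Raskutti and Uhler [2018] and Hourican et al. [2026] obtain whole DAGs under weakened faithfulness, but search over variable orderings.

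The closest work is that of Ramazi and Kalantari [2026], who defined minimal dependences (MDs) of arbitrary size. Their main result, Theorem 3, states that their algorithm MD-PC returns the *class dashed PDAG*, a partially directed graph that summarizes all candidate DAGs. MD-PC is exponential in the size of the MDs, and they leave finite-sample guarantees open.

We first give a counterexample to that theorem. We then prove an exact recovery theorem whose cost is polynomial in the size of the MDs. To our knowledge, it is the first such result. Its assumptions allow faithful and XOR-type mechanisms in the same network and do not require a positive distribution. They neither imply nor follow from those of MD-PC; Section 3.3 compares the two.

The algorithm removes one possible sink at a time, an idea of Dor and Tarsi [1992]. Examining small Markov blankets first and updating them locally comes from MARVEL. For pure parity constraints, the procedure resembles the degree-one elimination of Luby et al. [2001]. The new step is a removal test that remains safe for unfaithful mechanisms, even when the removed node is not a sink of the true DAG.

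## 2 PROBLEM FORMULATION

Consider an SCM over a set $\mathcal X$ of $n$ variables, with true DAG $\mathcal G$ and distribution $P$. We write $S-X$ and $S+X$ for deleting and adding a node, and $P_S$ for the marginal on $S$. The *family* of $X$ is $\mathrm{Pa}_X+X$, and $p\ge1$ denotes the largest number of parents.

The true DAG is an *I-map* for $P$: its d-separations hold in $P$. We use the semigraphoid axioms (symmetry, decomposition, weak union and contraction) and two standard facts [Lauritzen et al., 1990].

- **(F1)** Given a topological order, a DAG is an I-map if and only if every node is independent of its other predecessors given its parents.
- **(F2)** In an I-map on $S$, if $N$ is the union of the families that meet a set $A$, then $A\perp S\setminus N\mid N\setminus A$.

The following notions are due to Ramazi and Kalantari [2026].

**Definition 1 (Minimal dependence)** *An MD of $X$ is an inclusion-minimal set $\mathcal Y\subseteq\mathcal X-X$ with these properties:*

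1. *Some $Y\in\mathcal Y$ satisfies $X\not\perp Y\mid(\mathcal Y-Y)\cup U$ for all $U\subseteq\mathcal X\setminus(\mathcal Y+X)$. Such a $Y$ is a dependent member.*
2. *If $|\mathcal Y|\ge2$, then $X$ is independent of each member of $\mathcal Y$.*

*A set $F$ is a symmetric MD if, for every $X\in F$, the set $F-X$ is an MD of $X$ whose members are all dependent.*

*MD faithfulness* requires each end of every edge to be a dependent member of an MD of the other end. *Minimal orientation* concerns disjoint, mutually nonadjacent sets $\mathcal Y_1,\mathcal Y_2$ for which $\mathcal Y_1+X$ and $\mathcal Y_2+X$ are symmetric MDs. If both consist of parents of $X$, they must be dependent given every set containing $X$. Otherwise, they must be dependent given every set omitting $X$. The *MD-equivalence class* consists of the I-maps that satisfy both conditions. (Its definition also lists a v-star property, which follows from these by Theorem 2 of that paper.)

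The *class dashed PDAG* of a set of DAGs marks each pair of nodes as follows:

- no edge, if they are adjacent in no member;
- a dashed edge, if they are adjacent in some members but not all;
- a directed edge, if that directed edge is in every member;
- a solid undirected edge, otherwise.

**Example 1** Let six variables with values in $\{-1,1\}$ have distribution
$$P=2^{-6}\Big(1+\frac{ca}2\Big)\Big(1+\frac{cb}2\Big)\Big(1+\frac{y(a+b)}4\Big)\Big(1+\frac{xyz}2\Big).$$
The true DAG has the edges $A\leftarrow C\to B$, $A\to Y\leftarrow B$ and $Y\to X\leftarrow Z$.

**Proposition 1** *Example 1 satisfies MD faithfulness and minimal orientation. The class dashed PDAG of its MD-equivalence class has a solid undirected edge between $X$ and $Z$, and MD-PC does not return that edge.*

MD-PC misses that the collider at $Y$ prevents $Y$ from being the effect in the XOR. Its cost is a second difficulty: for a single XOR on $n$ variables, it examines $2^{n-1}-n$ candidate sets per variable. The next example can contain a linear number of overlapping XORs of linear size.

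**Example 2 (Layered parity network)** Arrange binary variables in layers of equal width, the first consisting of independent fair bits. Each later layer is the preceding one multiplied by an invertible matrix over $\mathbb F_2$. Its bits are then flipped independently, with probabilities in $(0,1/2)$. The matrices may be dense.

**Problem 1** *Under conditions that admit faithful distributions and both examples, compute the class dashed PDAG of all candidate DAGs at a cost polynomial in the sizes of the MDs.*

## 3 FAMILY FAITHFULNESS

We keep the dependence condition of a symmetric MD, and drop its minimality and pairwise independence.

**Definition 2 (Tight set)** *A set $F$ is tight if
$$X\not\perp Y\mid(F-X-Y)\cup U\tag{1}$$
for all distinct $X,Y\in F$ and all $U\subseteq\mathcal X\setminus F$. It is complete if this holds for $U=\emptyset$.*

Tightness does not say which member of a family is the effect. For that we compare boundaries. For $X\notin W$, let
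$$\mathrm{Bd}(X,W)=\{Y\in W: X\not\perp Y\mid W-Y\}.$$
Suppose that a parent $Z$ of $X$ is hidden. Another parent that is informative about $Z$ should then be informative about $X$, unless its influences cancel.

**Definition 3 (Dominance)** *Let $X\in F$ and $s\ge0$. Then $X$ dominates $F$ at depth $s$ if $F$ is complete and the following hold for every $Z\in F-X$, with $W=F-X-Z$:*

1. *$\mathrm{Bd}(Z,W)\subseteq\mathrm{Bd}(X,W)$.*
2. *If both boundaries equal the same set $B$ (a tie), then $s\ge1$, $X\perp W\setminus B\mid B$, and $X$ dominates $B+X$ at depth $s-1$.*

*When $F$ is the family of $X$, the sets visited by this recursion, including $F$, are the reduced families of $X$.*

Every $X$ dominates $\{X\}$ at depth zero. By induction, dominance at one depth implies dominance at all larger depths. We fix $s$ and omit the depth when it is $s$. In particular, a node that dominates its family dominates all its reduced families.

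**Assumption 1 (Dominant orientation)** *Every node of $\mathcal G$ dominates its family.*

**Assumption 2 (Family faithfulness)** *Every reduced family of $\mathcal G$ is tight.*

These conditions can be checked node by node. Parents that are independent of the other parents do not increase the depth beyond one, however many there are.

**Proposition 2** *Let $O_X=\{Y\in\mathrm{Pa}_X:Y\not\perp\mathrm{Pa}_X-Y\}$. Suppose that for every $X$, the family of $X$ and all sets $O+X$ with $O\subseteq O_X$ are tight. Then Assumptions 1 and 2 hold with $s=\max\{1,\max_X|O_X|\}$.*

**Corollary 1** *Assumptions 1 and 2 hold*

1. *with $s=p$, under adjacency and orientation faithfulness, and hence under faithfulness;*
2. *with $s=1$, if every node has mutually independent parents and a tight family;*
3. *with $s=1$, in Example 2.*

Part 2 covers symmetric MDs of any size with independent parents, including a single deterministic XOR.

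### 3.1 THE STRUCTURE OF THE CANDIDATE DAGS

**Definition 4 (Candidate class)** *The class $\mathcal C_s(P)$ consists of all I-maps for $P$ in which every node dominates its family.*

The true DAG belongs to this class by Assumption 1. For $X\in S\subseteq\mathcal X$, put
$$N_S(X)=\mathrm{Bd}(X,S-X)+X.$$
Call $X$ *removable* from $S$ if it dominates $N_S(X)$. Call $S$ *reachable* if it is obtained from $\mathcal X$ by successive removals of removable nodes. A sequence that removes all nodes defines a DAG, in which a node $X$ removed from $S$ has family $N_S(X)$.

The next theorem shows that no choice of a removable node leads to a dead end.

**Theorem 1** *Under Assumptions 1 and 2:*

1. *Every nonempty reachable set has a removable node.*
2. *The DAGs defined by removal sequences are exactly the members of $\mathcal C_s(P)$. All have tight families and the same multiset of in-degrees.*
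3. *If distinct nodes $X,Z$ are removable from a reachable set $S$, then $X$ is removable from $S-Z$. Moreover, $N_{S-Z}(X)\subseteq N_S(X)$, with equality if $Z\notin N_S(X)$.*
4. *For any $\mathcal D\in\mathcal C_s(P)$, every family of every member of the class is a reduced family of some node of $\mathcal D$.*

### 3.2 THE CLASS DASHED PDAG

Part 3 makes the removal sequences an antimatroid [Korte et al., 1991]. This lets us answer questions about the class without enumerating it. For $A\subseteq\mathcal X$, start from $\mathcal X$ and remove removable nodes outside $A$ for as long as possible. Denote the remaining set by $\langle A\rangle$.

**Theorem 2** *Under Assumptions 1 and 2, the set $\langle A\rangle$ does not depend on the order of removals. Furthermore:*

1. *A set $F\ni X$ is the family of $X$ in some member of $\mathcal C_s(P)$ if and only if $X$ is removable from $\langle F\rangle$ and $N_{\langle F\rangle}(X)=F$.*
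2. *Distinct nodes $X,Y$ are nonadjacent in some member if and only if $Y\notin N_{\langle\{X,Y\}\rangle}(X)$.*

Example 1 meets the conditions of Proposition 2 with $s=2$. Initially, exactly $X$ and $Z$ are removable, both with family $\{X,Y,Z\}$. Thus $\langle\{X,Z\}\rangle=\mathcal X$, and Theorem 2 gives the solid edge that MD-PC misses.

### 3.3 RELATION TO EARLIER ASSUMPTIONS

Under faithfulness, the tight sets are those consisting of a node and some of its parents. These are the sets recorded by the characteristic imset of Studený et al. [2010] and the parametrizing sets of Hu and Evans [2020]. In that case, for $s\ge p$, the class $\mathcal C_s(P)$ is the Markov equivalence class. One inclusion follows from Corollary 1. For the other, every tie has $B=W$, so Lemma 2 in the Appendix performs only the covered edge reversals of Chickering [1995].

Assumption 1 plays the role of triangle faithfulness [Zhang and Spirtes, 2008]. Consider a Gaussian triangle $Y\to Z\to X$, $Y\to X$, whose two paths cancel. Its families are tight, but its distribution is faithful to $Y\to Z\leftarrow X$. Tightness alone therefore cannot identify even a faithful collider.

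Our assumptions admit cases that MD faithfulness excludes. Let $X$ be a noisy XOR of a fair bit $Y_1$ and an independent biased bit $Y_2$. Corollary 1(2) applies. However, $X\perp Y_2$ and $X\not\perp Y_1$, so $Y_2$ lies in no MD of $X$. We also need no analogue of the non-collider clause of minimal orientation.

Conversely, MD faithfulness allows an edge to be supported by an MD that extends outside the family of its head, whereas we require the family itself to be tight. The generating DAG of Example 2 in Ramazi and Kalantari [2026], in which a node is independent of its entire parent set, satisfies their assumptions but not ours. We make no efficiency claim under their assumptions alone.

## 4 THE MD-SE ALGORITHM

Algorithm 1, *minimal-dependence sink elimination* (MD-SE), has two stages. The first follows one removal sequence to obtain a member of the class. By Theorem 1(4), the reduced families of this member include every possible family. The second stage applies Theorem 2 to these sets and to all pairs of nodes.

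**Theorem 3** *Suppose that the true DAG satisfies Assumptions 1 and 2. Given $s$ and a conditional-independence oracle, Algorithm 1 returns the class dashed PDAG of $\mathcal C_s(P)$ and, for each node, all its parent sets in that class. With $K=\min\{2^p,(p+1)^{2s+1}\}$, it makes at most
$$\binom n2+O(np^2K)$$
queries and runs in time $K\,n^{O(1)}$. It does not need to know $p$.*

For Example 2, this gives $O(n^6)$ queries, whatever the density of the matrices. If no bound on the depth is known, we can take $s=n$. The query bound then matches that of MARVEL, without requiring faithfulness.

**Remark 1** Theorem 1 shows that all members of $\mathcal C_s(P)$ have tight families. The proofs remain valid if this property of $P$ is assumed in place of Assumption 2. Every member then satisfies the hypotheses placed on the true DAG, so no sound method could return a smaller class.

Exponential dependence on $s$ cannot be avoided. The argument is the one used for undirected cliques in the faithful case; see Franquesa Monés et al. [2026].

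**Proposition 3** *For $s\ge1$, any deterministic algorithm that returns the class dashed PDAG under Assumptions 1 and 2 makes at least $2^{s-1}$ queries on some instance with $s+1$ variables.*

### 4.1 FINITE-SAMPLE GUARANTEE

Some queries of Algorithm 1 condition on many variables. When $p$ is bounded and known, they can be replaced by tests on at most $2p+1$ variables. The number of children of a node may still be unbounded. Below, $I$ denotes conditional mutual information.

**Corollary 2** *Fix $p,q$ and $\lambda>0$. Suppose that Assumptions 1 and 2 hold, that each variable takes at most $q$ values, and that:*

1. *$I(X;Y\mid(F-X-Y)\cup U)\ge\lambda$ for all distinct $X,Y$ in a reduced family $F$ and all $U\subseteq\mathcal X\setminus F$ with $|U|\le p$;*
2. *every nonzero conditional mutual information among disjoint subsets of a single family is at least $\lambda$.*

*Then the output of Theorem 3 can be computed with probability at least $1-\delta$ from $m=O_{p,q,\lambda}(\log(n/\delta))$ independent samples, in time $m\,n^{2p+O(1)}$.*

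## 5 CONCLUSION

Under family faithfulness and dominant orientation of bounded depth, the exact class dashed PDAG can be computed in polynomial time, for minimal dependences of any size and graphs of any density. Like the theorem for MD-PC, this is an oracle result. Our sample guarantee needs bounded in-degree, and an efficient version for unbounded in-degree would have to learn parities with noise. It remains open whether $(p+1)^{O(s)}$ can be replaced by $2^{O(s)}p^{O(1)}$, and whether the method extends to hidden confounders.

## A APPENDIX: PROOFS AND ALGORITHM

**Proof of Proposition 1.** Given any subset of $\{X,Y,Z\}$, the law of $(C,A,B)$ is proportional to
$$(1+ca/2)(1+cb/2)(1+t(a+b)),\qquad t\in\{0,\pm\tfrac18,\pm\tfrac14\},$$
with $t=\pm\frac14$ when $Y$ is given. The odds ratios are as follows.

| Pair | Third variable given | Third variable summed out |
|---|---|---|
| $C,A$ or $C,B$ | $9$ | $9(4-9t^2)/(4-t^2)>1$ |
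| $A,B$ | $1-4t^2$ | $\frac{25}9(1-4t^2)>1$ |

Hence $C$ depends on $A$, and on $B$, given any set. Also, $A$ and $B$ are dependent given any set that contains $Y$ or omits $C$.

Given a subset of $\{A,B,C\}$, the conditional mean of $Y$ is strictly increasing in each given variable, except in $C$ when both $A$ and $B$ are given. Conditioning further on $X$, $Z$ or both multiplies the law of $(A,B,C,Y)$ by a positive function of $y$, which preserves odds ratios involving $Y$. Thus $Y$ depends on $A$, and on $B$, given any set. It depends on $C$ given any set that omits $A$ or $B$.

Since $\mathbb E[XZ\mid A,B,C]=\mathbb E[Y\mid A,B,C]/2$, the pair $\{X,Z\}$ depends on each of $A,B,C$. Its dependence on $A$, or on $B$, persists given any subset of the other two variables. Finally, $X,Y,Z$ are pairwise independent, and any two have odds ratio $9^{\pm1}$ given any set containing the third.

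It follows that the four edges of the cycle $C,A,Y,B$ and the triple $\{X,Y,Z\}$ are symmetric MDs, so MD faithfulness holds. By (F2), a dependent member for a node must share a family with it. Neither of $A,B$ is a dependent member for the other, because $A\not\perp B$ and $A\perp B\mid C$. So there are no other symmetric MDs, and the dependences above are all those required by minimal orientation. Moreover, every member of the MD-equivalence class has its edges within the cycle and the triple.

Suppose that $X,Z$ are nonadjacent in a member. They are dependent given all other variables, so they have a common child, which must be $Y$. They are then sources. Each of $A,B,C$ depends on $\{X,Z\}$ and must therefore descend from $Y$. If $C$ is the last of these three in a topological order, then $A\perp B\mid Y$. If $A$ is last, then $B$ is the only parent of $C$, and $C\perp Y\mid B$. The case where $B$ is last is symmetric. All these independences are false, so $X,Z$ are adjacent in every member.

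Exchanging $X$ and $Z$ preserves $P$, so both orientations occur, and the edge is solid and undirected. MD-PC deletes this solid edge when it finds the MD $\{Y,Z\}$ of $X$. None of its later steps adds a solid undirected edge. ∎

**Proof of Proposition 2.** Each pair $\{X,Y\}$ with $Y\in O_X$ is tight, so $W\cap O_X\subseteq\mathrm{Bd}(X,W)$ for all $W$. In particular, $\mathrm{Bd}(X,W)=W$ when $W\subseteq O_X$. By induction on $|O|$, the node $X$ dominates $O+X$ at depth $|O|$ for each $O\subseteq O_X$, and the recursion visits only sets of this form.

Now take $Z\in\mathrm{Pa}_X$ and $W=\mathrm{Pa}_X-Z$. Weak union gives
$$\mathrm{Bd}(Z,W)\subseteq W\cap O_X\subseteq\mathrm{Bd}(X,W).$$
In a tie, $B=W\cap O_X$. Each $Y\in W\setminus B$ then satisfies $Y\perp W-Y$ and $Y\perp X\mid W-Y$, and hence $Y\perp(W-Y)+X$. Applying weak union and contraction to these nodes in turn gives $W\setminus B\perp B+X$. Therefore $X\perp W\setminus B\mid B$.

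If $Z\in O_X$, then $|B|=|O_X|-1$. Otherwise, $B=\mathrm{Bd}(Z,W)=\emptyset$. In both cases $X$ dominates $B+X$ at depth $s-1$. All visited sets are tight by hypothesis. ∎

**Proof of Corollary 1.** Adjacency faithfulness makes adjacent nodes dependent given any set. Orientation faithfulness makes nonadjacent parents of $X$ dependent given any set containing $X$. So $O+X$ is tight for every $O\subseteq\mathrm{Pa}_X$, and Proposition 2 gives part 1. Part 2 is the case $O_X=\emptyset$.

In Example 2, every layer is uniformly distributed, so the parents of each node are mutually independent. Encode the bits as signs $\sigma$. Then $P\propto\exp(\sum_FJ_F\prod_{V\in F}\sigma_V)$, where $F$ ranges over the families of non-source nodes and $J_F>0$.

Fix $X,Y\in F$ and set all variables in the conditioning set of (1) to $+1$. The conditional law is proportional to $e^{J_F\sigma_X\sigma_Y}\mu$, where $\mu$ has the same form as $P$ with nonnegative coefficients. For every such law, $\mathrm{Cov}_\mu(\sigma_X,\sigma_Y)\ge0$ [Kelly and Sherman, 1968]. The odds ratio of $X,Y$ under $\mu$ is therefore at least one. Their conditional odds ratio under $P$ is at least $e^{4J_F}>1$, so $F$ is tight and part 2 applies. ∎

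**Lemma 1** *Let $\mathcal D$ be an I-map for $P_S$ with tight families, fix a topological order, and let $X\in S$.*

*(a) $N_S(X)$ is the union of the families containing $X$, and $X\perp S\setminus N_S(X)\mid N_S(X)-X$.*

*(b) $N_S(X)$ is complete if and only if it is a family. It is then the family of the last node among $X$ and its children.*

*(c) If $X\in F\subseteq S$, $F$ is complete, and $X\perp S\setminus F\mid F-X$, then $F=N_S(X)$.*

**Proof.** (a) Tightness puts every family containing $X$ inside $N_S(X)$. The reverse inclusion and the independence follow from (F2) and weak union.

(b) Families are tight, hence complete. Conversely, suppose that $N_S(X)$ is complete, and let $C$ be the last node among $X$ and its children. By (a), $N_S(X)$ contains the family of $C$, and all its other members precede $C$. A member $Y$ outside that family would satisfy $C\perp Y\mid N_S(X)-C-Y$ by (F1), contradicting completeness.

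(c) Weak union gives $N_S(X)\subseteq F$. If $Y\in F\setminus N_S(X)$, then (a), decomposition and weak union give $X\perp Y\mid F-X-Y$. This contradicts completeness. ∎

**Lemma 2 (Exchange)** *Let $\mathcal D$ be as in Lemma 1, and suppose that every node dominates its family. Let $X$ be removable from $S$, with children $C_1,\dots,C_r$ in topological order. Put $C_0=X$, and let $F_i$ be the family of $C_i$. Then
$$F_0\subset F_1\subset\dots\subset F_r=N_S(X).$$
Form $\mathcal D'$ by deleting $X$ and giving $C_i$ the parents $F_{i-1}-X$ for $1\le i\le r$. Then $\mathcal D'$ is an I-map for $P_{S-X}$, and the family of each node in $\mathcal D'$ is one of its reduced families in $\mathcal D$.*

**Proof.** For $i<r$, let $S_i$ be the set of nodes preceding $C_{i+1}$, and let $S_r=S$. The restriction of $\mathcal D$ to $S_i$ is an I-map with tight families. Lemma 1(a) gives
$$N_i:=N_{S_i}(X)=F_0\cup\dots\cup F_i,\qquad X\perp S_i\setminus N_i\mid N_i-X.\tag{2}$$
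We show by downward induction that $X$ dominates $N_i$. By Lemma 1(b), this also gives $N_i=F_i$. The case $i=r$ is the removability of $X$.

Suppose the claim holds for some $i\ge1$. Put $W=F_i-X-C_i$ and $B=N_{i-1}-X$. Since $N_i=F_i$ and $C_i\notin N_{i-1}$, we have $B\subseteq W\subseteq S_{i-1}$. Each node of $B$ shares with $X$ a tight family contained in $W+X$, so it lies in $\mathrm{Bd}(X,W)$. By (2) for $i-1$, no other node does. Thus $\mathrm{Bd}(X,W)=B$.

Both $X$ and $C_i$ dominate $F_i$. Condition 1 of Definition 3 therefore holds in both directions, and $\mathrm{Bd}(C_i,W)=B$. This is a tie. Condition 2 for $X$ shows that $X$ dominates $B+X=N_{i-1}$, which completes the induction. Condition 2 for $C_i$ shows that $B+C_i$ is a reduced family of $C_i$, and that
$$C_i\perp W\setminus B\mid B.\tag{3}$$

It remains to check (F1) for $\mathcal D'$ in the inherited order. For nodes other than the $C_i$, it follows by decomposition. For $C_i$, let $R=S_{i-1}\setminus(W+X)$. Then (F1) for $\mathcal D$ gives $C_i\perp R\mid W+X$, while (2) and weak union give $X\perp R\mid W$. Contraction and decomposition yield $C_i\perp R\mid W$. A further contraction with (3) gives $C_i\perp R\cup(W\setminus B)\mid B$, as required. ∎

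**Proof of Theorem 1.** For each reachable $S$, there is an I-map $\mathcal G_S$ for $P_S$ in which every node has one of its reduced families from $\mathcal G$. Indeed, take $\mathcal G_{\mathcal X}=\mathcal G$. Reduced families are tight and are dominated by their nodes, so Lemma 2 applies at each removal and preserves this property.

*Part 1.* For a sink $X$ of $\mathcal G_S$, the set $N_S(X)$ is its family by Lemma 1(a). So $X$ is removable.

*Part 2.* The DAG of a removal sequence is an I-map by Lemma 1(a) and (F1), and each node dominates its family. Conversely, take a member of $\mathcal C_s(P)$ and process its nodes in reverse topological order. Suppose the current set $S$ is reachable, with last node $X$. By (F1) and Lemma 1(c) applied to $\mathcal G_S$, the family of $X$ in this member equals $N_S(X)$. Hence $X$ is removable, and the induction continues.

Each family assigned by a removal is a family of some $\mathcal G_S$, so it is tight. In Lemma 2, the removed node receives a family of size $|F_r|$, and its children receive families of sizes $|F_0|,\dots,|F_{r-1}|$. The multiset of in-degrees is therefore preserved.

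*Part 3.* Let $F=N_S(X)$. If $Z\notin F$, then $X\perp(S-Z)\setminus F\mid F-X$. Lemma 1(c) for $\mathcal G_{S-Z}$ gives $N_{S-Z}(X)=F$, so $X$ remains removable.

Suppose that $Z\in F$. By Lemma 1(b), $F$ is a family of $\mathcal G_S$ containing $Z$, so $F\subseteq N_S(Z)$. By symmetry, $F=N_S(Z)$. Both nodes dominate $F$, so they tie on $W=F-X-Z$, with a common boundary $B$. Hence $X$ dominates $B+X$, and $X\perp W\setminus B\mid B$.

Fact (F2) for $\{X,Z\}$ gives $X\perp S\setminus F\mid W$. By contraction, $X\perp(S-Z)\setminus(B+X)\mid B$. Lemma 1(c) now gives $N_{S-Z}(X)=B+X\subseteq F$, so $X$ is removable from $S-Z$.

*Part 4.* Repeat the construction of the first paragraph, starting from $\mathcal D$, to obtain DAGs $\mathcal D_S$. Reattaching the removed nodes to $\mathcal D_S$, with their assigned families, gives a member of $\mathcal C_s(P)$ by (F1). Its families are tight by part 2, so Lemma 2 applies at every step. Each assigned family is a family of some $\mathcal D_S$, and hence a reduced family of $\mathcal D$. This version of the construction uses only that all members have tight families, which also justifies Remark 1. ∎

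**Proof of Theorem 2.** We show by induction on $|S|$ that, from any reachable $S\supseteq A$, all maximal sequences of removals outside $A$ end in the same set. If two sequences begin with distinct nodes $X$ and $Z$, Theorem 1(3) allows both $S-X$ and $S-Z$ to continue to $S-X-Z$. By induction, their final sets agree.

Any reachable $S\supseteq A$ was itself obtained by removals outside $A$. Therefore $\langle A\rangle$ is well defined and can be reached from every such $S$.

For part 1, suppose that a member gives $X$ the family $F$. Then $X$ is removable from some reachable $S$ with $N_S(X)=F$. Continue from $S$ to $\langle F\rangle$. Only nodes outside $F$ are removed, so by Theorem 1(3), $X$ stays removable with the same set $F$. Conversely, if the stated condition holds, remove $X$ from $\langle F\rangle$ and finish the sequence using Theorem 1(1).

For part 2, put $T=\langle\{X,Y\}\rangle$ and note that the condition $Y\notin N_T(X)$ is symmetric in $X,Y$. Suppose they are nonadjacent in a member, and that $X$ is removed first, from $S$. Then $Y\in S\setminus N_S(X)$, and Theorem 1(3) gives $N_T(X)\subseteq N_S(X)$. Conversely, suppose that $Y\notin N_T(X)$. Some node of $T$ is removable, and it must be $X$ or $Y$. Removing it and finishing the sequence gives a member in which the two are nonadjacent. ∎

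> **Algorithm 1: MD-SE**
>
> **Input:** $\mathcal X$, the depth $s$, and an independence oracle. All queries and dominance evaluations are cached.
>
> 1. Set $S=\mathcal X$. Query each pair given all other variables, obtaining the sets $N_S(X)$.
> 2. While $S\ne\emptyset$:
>    - Scan its nodes by increasing $|N_S(X)|$ until a removable $X$ is found.
>    - Give $X$ the family $F=N_S(X)$ in a DAG $\mathcal D$, and delete $X$ from $S$.
>    - Update the sets $N_S$ by querying each pair in $F-X$ given the rest of $S$.
> 3. List the reduced families of $\mathcal D$.
> 4. For each listed set $A$, and each pair $A$ of nodes, compute $\langle A\rangle$. To do so, start from $\mathcal D$ and update it by Lemma 2 after each removal. Read $N_S(X)$ from the current DAG, and evaluate dominance only if this set is a family.
> 5. Use Theorem 2 to record the possible families of each node and the pairs that can be nonadjacent.
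> 6. Return the possible parent sets and the resulting edge marks.

**Proof of Theorem 3.** In Lemma 2, only families inside $N_S(X)$ change, and they shrink. By Lemma 1(a), the sets $N_S(\cdot)$ therefore only shrink, and the update in step 2 is correct. Theorem 1 shows that step 2 ends with $\mathcal D\in\mathcal C_s(P)$ and that step 3 lists every possible family. The proof of Theorem 1(4), together with Lemma 1, justifies step 4.

Theorem 2 then gives exactly the possible parent sets and nonadjacencies. For each pair, we thus know which of the two orientations and the absence of an edge occur in the class. This determines its mark.

Step 1 uses $\binom n2$ queries, and the updates use $O(np^2)$. Every other query belongs to a dominance evaluation. A sink of $\mathcal G_S$ is removable and has $|N_S(X)|\le p+1$, so step 2 never examines a larger set. By Theorem 1(2), neither do the later steps.

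One evaluation visits at most $\sum_{j\le s}p^j\le(p+1)^s$ sets and uses $O(p^2)$ queries at each. In step 2, the sets examined for a given node are nested, so there are at most $n(p+1)$ evaluations. Step 3 lists at most $n(p+1)^s$ sets, so the later steps need at most $n(p+1)^{s+1}$ evaluations. In total, the evaluations use $O(np^2(p+1)^{2s+1})$ queries.

For the other bound, every query of an evaluation lies within one of $2n$ sets of size at most $p+1$. These are the first set examined for each node in step 2, and the families of $\mathcal D$. Within such a set, a query is determined by its type, a subset and two nodes. This gives $O(np^22^p)$ distinct queries.

With caching, all evaluations take time $K\,n^{O(1)}$. Step 4 runs at most $nK+n^2$ removal sequences, each with polynomial overhead. ∎

**Proof of Proposition 3.** Fix two nodes $X,Y$, and let $T$ be any subset of the other $s-1$ nodes. Order the nodes as $T,X,Y$, followed by the rest, and delete $X\to Y$ from the complete DAG with this order. The only nontrivial d-separation is $X\perp Y\mid T$. Let $P_T$ be faithful to this DAG, and let $P_*$ be faithful to a complete DAG.

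All these instances satisfy the assumptions by Corollary 1(1). The nodes $X,Y$ are adjacent in every I-map for $P_*$, so its correct output differs from that of each $P_T$. The oracles for $P_*$ and $P_T$ differ only on the query $X\perp Y\mid T$. On $P_*$, the algorithm must therefore ask all $2^{s-1}$ of these queries. ∎

**Proof of Corollary 2.** Apply Hoeffding's inequality and a union bound to the cells of all marginals on at most $2p+1$ variables. Entropy is uniformly continuous on each finite simplex. Hence, with the stated sample size and probability at least $1-\delta$, every empirical conditional mutual information on at most $2p+1$ variables has error less than $\lambda/2$. Work on this event, and declare dependence when the estimate exceeds $\lambda/2$.

Call a set of size at most $p+1$ *certified* if all its dependences (1) with $|U|\le p$ are declared. By the first margin condition, every reduced family of $\mathcal G$ is certified.

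Conversely, let $T$ be a certified subset of a reachable set $S$, and let $X$ be its last node in a topological order of $\mathcal G_S$. Take $U$ to be the parents of $X$ in $\mathcal G_S$ outside $T$, so that $|U|\le p$. If some $Y\in T-X$ were not a parent, then $X\perp Y\mid(T-X-Y)\cup U$, and this dependence would not be declared. Thus $T$ lies in a family of $\mathcal G_S$.

By Lemma 1(a), $N_S(X)$ is therefore the union of the certified subsets of $S$ containing $X$. This replaces the large queries of steps 1 and 2. If $N_S(X)$ is not certified, then $X$ is not removable, by Lemma 1(b). If it is certified, it lies within a family of $\mathcal G$, where the second margin condition makes every test correct. The queries of steps 3–5 also lie within families of $\mathcal G$, by Theorem 1(4).

The algorithm thus returns its oracle output. Finding the certified sets and running the remaining steps takes time $m\,n^{2p+O(1)}$. ∎
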